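# Count-Constrained ICI-Free Systems with Arbitrary Sets of High–Low–High Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an alphabet split into disjoint classes of high and low symbols, the count-constrained capacity is determined for every set of forbidden high–low–high words. It is given by a one-variable convex minimization with explicit coefficients. When at least a fraction η > 0 of the letters are low, the same formula gives the number of words of each composition up to a factor that depends only on η, and not on the length or the alphabet. A one-parameter capacity formula is also obtained for layered constraints, in which a symbol can be both a source and a victim of interference.

## I. Introduction

Fix a finite alphabet $\Sigma$ of size $q$ and a set $\mathcal F\subseteq\Sigma^3$. We write $\mathsf S_{\mathcal F}$ for the set of words over $\Sigma$ in which no three consecutive letters form a member of $\mathcal F$. In flash memory, inter-cell interference (ICI) affects a cell whose two neighbors hold higher levels. Accordingly, we call $\mathcal F$ a *valley set* if $\Sigma$ can be linearly ordered so that $v<u$ and $v<w$ for all $uvw\in\mathcal F$. We study two families of valley sets.

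* *Two-class sets.* The alphabet is partitioned into nonempty sets $L$ and $H$ of low and high symbols, and $\mathcal F$ is an arbitrary subset of $H\times L\times H$. Symbols that occur in no forbidden word may be placed in $L$.
* *Layered sets.* The alphabet is partitioned into nonempty layers $\Sigma_0,\dots,\Sigma_d$ and a possibly empty set $I$. A word $uvw$ with no letter in $I$ is forbidden when the layer of $v$ is below the layers of both $u$ and $w$.

Both families contain the *product sets* $H\times L_0\times H$, where $\emptyset\ne L_0\subseteq L$.

Let $\mathbf p=(p_s)_{s\in\Sigma}$ be a probability vector with positive entries. Denote by $\mathsf S_{\mathcal F}(\mathbf p,\varepsilon)$ the set of words of $\mathsf S_{\mathcal F}$ in which each symbol $s$ has relative frequency within $\varepsilon$ of $p_s$. The count-constrained capacity is

$$\mathsf{cap}(\mathsf S_{\mathcal F},\mathbf p)=\lim_{\varepsilon\to0^+}\limsup_{n\to\infty}\frac1n\ln|\mathsf S_{\mathcal F}(\mathbf p,\varepsilon)\cap\Sigma^n| .$$

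We measure it in nats, and put $\mathsf h(\mathbf p)=-\sum_s p_s\ln p_s$.

Qin, Yaakobi and Siegel [2] found this capacity for balanced binary words avoiding $101$. Chee et al. [3] enumerated the words of a given composition for product sets, and obtained the capacity by a bivariate maximization. Kashyap, Roth and Siegel [1] then solved the product case exactly, in terms of a root of a cubic. They start from the duality in [4], which applies to any $\mathcal F$ but in general leaves an optimization over $q-1$ variables involving a Perron eigenvalue.

To our knowledge, [1] is still the most general explicit result for these constraints. Several sets of interest are not products, however. The sets $\mathcal L_q$ and $\mathcal L'_q$, which Hareedy et al. [5] selected from device measurements, are layered. Buzaglo and Yaakobi [6] forbid $uvw$ in permutations when $\min(u,w)-v$ reaches a threshold, and this is a two-class set once the threshold is at least $q/2$.

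In this work, we extend the result of [1] to both families. Theorem 3 covers all $2^{|L||H|^2}$ two-class sets and all $\mathbf p$. It uses a series whose rate of convergence is bounded independently of $q$ and $\mathcal F$. Theorem 4 covers all layered sets and all $\mathbf p$, using one cubic per layer.

Theorem 5 then passes from the capacity to the number of words. For two-class sets, it determines that number up to a constant factor whenever the fraction of low letters is bounded below. Sharp counts for a fixed constraint can be obtained by multivariate analytic combinatorics [7], [8]. Our estimate is uniform in the alphabet and allows symbols that occur only once, so it applies to permutations. Its closest relatives are McCullagh's approximation of permanents [9] and the work of Joos and Xie [10]. The latter counts tight Hamilton cycles, on the exponential scale, in undirected hypergraphs of minimum codegree above $n/2$. Here the triples are ordered, and a pair may have only $\eta n$ admissible continuations.

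## II. Markov Chains with Prescribed Symbol Frequencies

As in [1] and [4], the capacity is attained by a Markov chain obtained by weighting the symbols. For a valley set, the eigenvectors of the weighted transition matrix can be written down directly. Their form is suggested by the Goulden–Jackson cluster method [11].

**Proposition 1.** *Let $\mathcal F$ be a valley set. Suppose that positive numbers $t$ and $x_s,\alpha_s,\gamma_s$ ($s\in\Sigma$) satisfy $\sum_s\alpha_s=\sum_s\gamma_s=1$ and, for every $s$,*

$$\frac{\gamma_s}{x_s}=1-\sum_{v,w:\,svw\in\mathcal F}x_v\gamma_w,\qquad \frac{\alpha_s}{x_s}=1-\sum_{u,v:\,uvs\in\mathcal F}\alpha_ux_v, \tag{1}$$

$$\frac{\alpha_s\gamma_s}{x_s}-\sum_{u,w:\,usw\in\mathcal F}\alpha_ux_s\gamma_w=\frac{p_s}{t}. \tag{2}$$

*Suppose also that the numbers*

$$l(s,s')=\frac{\alpha_s}{x_s}-\sum_{u:\,uss'\in\mathcal F}\alpha_u,\qquad r(s,s')=\frac{\gamma_{s'}}{x_{s'}}-\sum_{w:\,ss'w\in\mathcal F}\gamma_w$$

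*are all positive. Then $\mathsf{cap}(\mathsf S_{\mathcal F},\mathbf p)=-\sum_sp_s\ln x_s$.*

*Proof.* By (1), $\sum_wx_wr(s',w)=\gamma_{s'}/x_{s'}$. If $ss'w\in\mathcal F$, then $s'<w$. In that case no forbidden word starts with $s'w$, so $x_wr(s',w)=\gamma_w$. Subtracting these terms gives

$$\sum_{w:\,ss'w\notin\mathcal F}x_wr(s',w)=r(s,s').$$

The mirror identity holds for $l$. The same two observations show that $\sum_{s'}l(s,s')x_sx_{s'}r(s,s')$ is the left-hand side of (2). Therefore

$$P(w_1\dots w_n)=t\,l(w_1,w_2)\,x_{w_1}\cdots x_{w_n}\,r(w_{n-1},w_n),\qquad w_1\dots w_n\in\mathsf S_{\mathcal F},$$

defines a stationary Markov chain on pairs of symbols, with symbol distribution $\mathbf p$. The chain is irreducible, since every word of the form $ss's'uuu'$ belongs to $\mathsf S_{\mathcal F}$.

By the ergodic theorem, $P(\mathsf S_{\mathcal F}(\mathbf p,\varepsilon)\cap\Sigma^n)\to1$. Each word of this set has probability $\exp\bigl(n\sum_sp_s\ln x_s+O(\varepsilon n)+O(1)\bigr)$, and the claim follows. ∎

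## III. Computation of $\mathsf{cap}(\mathsf S_{\mathcal F},\mathbf p)$

### A. Two-Class Sets

Let $\mathcal F\subseteq H\times L\times H$, and put

$$\rho=\sum_{s\in H}p_s,\qquad \sigma=1-\rho,\qquad \lambda=\min(\sigma,\tfrac12).$$

A *port* is a symbol together with a position that it may occupy in a forbidden word. The three classes of ports are $\mathcal V_1=H\times\{1\}$, $\mathcal V_2=L\times\{2\}$ and $\mathcal V_3=H\times\{3\}$. A port $a$ inherits from its symbol a probability $p_a$ and the name high or low. We identify $uvw\in\mathcal F$ with the set $\{(u,1),(v,2),(w,3)\}$.

Consider an ordered rooted tree with $k$ internal nodes, each having three children. Label its $2k+1$ leaves independently according to $\mathbf p$. An internal node *reads* the word whose $i$th letter labels the leaf reached by repeatedly passing to the $i$th child. Define

$$m_k=\sum_{\text{trees with $k$ internal nodes}}\Pr\{\text{every internal node reads a word of }\mathcal F\},\qquad M(z)=\sum_{k\ge1}m_kz^k .$$

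For example, $m_1=\sum_{uvw\in\mathcal F}p_up_vp_w$. There are $\binom{3k}{k}/(2k+1)$ trees, so $M$ converges near $0$.

Let $\omega_f(z)$ be the contribution to $M(z)$ of labelings in which the root reads $f$. Decomposing at the root gives

$$\omega_f=z\prod_{a\in f}(p_a+\omega_a),\qquad\text{where }\ \omega_a=\sum_{f\ni a}\omega_f. \tag{3}$$

For each $i$ we have $\sum_{a\in\mathcal V_i}\omega_a=M$. With $y_a=1+\omega_a/p_a$, summing (3) over $f\ni a$ yields

$$1-\frac1{y_a}=z\sum_{f\ni a}\ \prod_{b\in f\setminus\{a\}}p_by_b. \tag{4}$$

The next lemma shows that the series always converges far enough for our purpose. It bounds a tree series by a supersolution, a standard device for cluster expansions (see, e.g., [12]).

**Lemma 2.** *For every $\tau\in(0,1]$ there is a unique $z>0$ with $z(1+2M(z))^2=\tau$. At this point, $1-1/y_a$ is at most $1/4$ for high ports and at most $(1-\lambda)^2$ for low ports. Moreover, $M(ze^{\lambda^4/2})\le1/2$.*

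*Proof.* Take any $z>0$ with $z(1+2M(z))^2\le1$. The number $\mu=(\rho+M)/(1+2M)$ lies between $\rho$ and $1/2$, so $\mu\le1-\lambda$. Also, $1-\mu=(\sigma+M)/(1+2M)$.

Put $\theta_a=1-1/y_a$. By (4), $\theta_a\le\mu(1-\mu)$ for high ports and $\theta_a\le\mu^2$ for low ports. This gives the two bounds on $\theta_a$, and hence $M(z)\le\rho/3$. It also gives

$$\sum_{a\in f}\theta_a\le1-(1-\mu)^2\le1-\lambda^2\qquad(f\in\mathcal F).$$

Set $\omega'=(1+\lambda^2)\omega(z)$ and $z'=ze^{\lambda^4/2}$. Then

$$z'\prod_{a\in f}(p_a+\omega'_a)=e^{\lambda^4/2}\,\omega_f\prod_{a\in f}(1+\lambda^2\theta_a)\le e^{\lambda^2-\lambda^4/2}\,\omega_f\le\omega'_f .$$

Thus the iterates of (3) at $z'$, started from zero, stay below $\omega'$. These iterates are the sums over trees of bounded height. Hence $M(z')\le(1+\lambda^2)M(z)\le1/2$.

Starting from a small $z$ and repeating this step, we reach a point at which $M$ is finite and $z(1+2M)^2>1$. Up to that point, $z(1+2M(z))^2$ is continuous and strictly increasing. This gives existence and uniqueness. ∎

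**Theorem 3.** *For every two-class set $\mathcal F$ and every positive probability vector $\mathbf p$,*

$$\mathsf{cap}(\mathsf S_{\mathcal F},\mathbf p)=\mathsf h(\mathbf p)-R(\mathbf p),\qquad R(\mathbf p)=\min_{t>0}\Big\{t-1-\ln t+\sum_{k\ge1}\frac{m_k}{k\,t^{2k}}\Big\}. \tag{5}$$

*The minimum is attained at the unique solution of $t=1+2M(t^{-2})$. There, the terms with $k\ge k_0$ sum to at most $\frac12e^{-k_0\lambda^4/2}$, and*

$$R(\mathbf p)=\sum_ap_a\ln y_a(t^{-2})-\ln t. \tag{6}$$

*Proof.* Take $z$ from Lemma 2 with $\tau=1$, and let $t=1+2M(z)$, so that $z=t^{-2}$. For $v\in L$ and $u\in H$, set

$$x_v=\alpha_v=\gamma_v=\frac{p_vy_{(v,2)}}t,\qquad \alpha_u=\frac{p_uy_{(u,1)}}t,\quad \gamma_u=\frac{p_uy_{(u,3)}}t,\quad x_u=\frac{p_uy_{(u,1)}y_{(u,3)}}t .$$

Both $\alpha$ and $\gamma$ sum to $(\rho+M+\sigma+M)/t=1$. For a high symbol, (1) is (4) and (2) is immediate. For a low symbol, (1) is immediate and (2) is (4).

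If $s'\in H$, then $r(s,s')=\gamma_{s'}/x_{s'}>0$. Otherwise $r(s,s')\ge1-\sum_{w\in H}\gamma_w>0$. The same reasoning applies to $l$. By Proposition 1, the capacity equals $\mathsf h(\mathbf p)$ minus the right-hand side of (6).

Let $\Psi(z)=\sum_km_kz^k/k$ and $D=z\,d/dz$. From (3) and $(p_a+\omega_a)D\ln y_a=D\omega_a$ we obtain

$$D\sum_ap_a\ln y_a=3DM-\sum_f\omega_f\sum_{a\in f}D\ln y_a=3DM-\sum_f\omega_f(D\ln\omega_f-1)=2DM+M .$$

Since $D\Psi=M$, it follows that $\sum_ap_a\ln y_a=2M+\Psi$. The right-hand side of (6) is therefore the value of the objective in (5) at our $t$. This objective is strictly convex where it is finite, and its derivative $1-(1+2M(t^{-2}))/t$ vanishes at our $t$. The tail bound follows from Lemma 2. ∎

For a product set $H\times L_0\times H$, write $\rho_0=\sum_{s\in L_0}p_s$. Summing (3) gives $M=z(\rho+M)^2(\rho_0+M)$, and (6) becomes

$$R(\mathbf p)=2\rho\ln\Big(1+\frac m\rho\Big)+\rho_0\ln\Big(1+\frac m{\rho_0}\Big)-\ln(1+2m), \tag{7}$$

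where $m$ is the unique positive root of

$$3m^3+(4-2\rho-\rho_0)m^2+(1-\rho^2-2\rho\rho_0)m=\rho^2\rho_0. \tag{8}$$

This recovers the capacity in Theorems 3 and 4 of [1], with no division into cases.

### B. Layered Sets

Now let $\mathcal F$ be layered, and let $\pi_j$ and $\pi_I$ be the probabilities of $\Sigma_j$ and $I$. For a parameter $\xi>0$, put $V_0=1$ and $G_0=1-\xi\pi_I$. For $j=0,\dots,d$, provided that

$$G_jV_j\ge\xi\pi_j, \tag{9}$$

let $G_{j+1}$ be the root $G\in[0,G_j)$ of

$$(G_j-G)(V_j^2-G^2)=\xi\pi_jV_j, \tag{10}$$

and set $X_j=(G_j-G_{j+1})/V_j$ and $V_{j+1}=V_j-X_jG_{j+1}$.

This recursion is well defined. If $0<G_j\le V_j$, the left-hand side of (10) decreases strictly from $G_jV_j^2$ to $0$ on $[0,G_j]$. So the root exists, is unique, and depends continuously on the data. The inequality $G_j\le V_j$ persists, because

$$V_{j+1}-G_{j+1}=V_j-G_j+X_j(V_j-G_{j+1})>0 .$$

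**Theorem 4.** *For every layered set $\mathcal F$ and every positive probability vector $\mathbf p$, there is a smallest $\xi>0$ for which the recursion ends with $G_{d+1}=0$. For this $\xi$,*

$$\mathsf{cap}(\mathsf S_{\mathcal F},\mathbf p)=\mathsf h(\mathbf p)-\ln\xi+\sum_{j=0}^d\pi_j\ln\big(V_j^2-G_{j+1}^2\big).$$

*Proof.* As $\xi\to0$, all $G_j$ and $V_j$ tend to $1$. Let $(0,\xi^*)$ be the largest interval on which all the inequalities (9) are strict. Then $\xi^*\le1/\pi_0$. By continuity and induction on $j$, all of them hold at $\xi^*$, and by maximality one of them is an equality.

Equality at index $j$ means that $G_{j+1}=0$. For $j<d$, this contradicts (9) at index $j+1$. Hence $G_{d+1}$ vanishes at $\xi^*$, and at no smaller value.

Take $t=1/\xi^*$. For $s\in\Sigma_j$, set $x_s=X_jp_s/\pi_j$ and $\alpha_s=\gamma_s=x_sV_j$. For $s\in I$, set $x_s=\alpha_s=\gamma_s=p_s/t$. The sum of $\gamma_s$ over the layers $j,\dots,d$ is $G_j$, so $\sum_s\gamma_s=1$.

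For $s\in\Sigma_j$, condition (1) reads $V_j=1-\sum_{i<j}X_iG_{i+1}$, which holds by construction. Condition (2) reads $x_s(V_j^2-G_{j+1}^2)=p_s/t$, which is (10). Both conditions are immediate for $s\in I$. Each value of $l$ or $r$ either equals $1$ or is at least some $V_j-G_{j+1}>0$. Proposition 1 now gives the formula. ∎

The set $\mathcal L_q$ of [5] has $\Sigma_0=\{0,\dots,q/2-1\}$, followed by singleton layers. For $q=4$ and uniform $\mathbf p$, the theorem gives $\xi\approx0.691$ and a capacity of about $1.748$ bits per symbol.

### C. Words of Finite Length

We return to two-class sets. Given positive integers $(n_s)_{s\in\Sigma}$ with sum $n$, let $N$ be the number of words of $\mathsf S_{\mathcal F}$ in which each $s$ occurs exactly $n_s$ times. Put $p_s=n_s/n$.

**Theorem 5.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. For every alphabet, every two-class set $\mathcal F$, and every composition with $\sum_{s\in L}n_s\ge\eta n$,*

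$$C_\eta^{-1}\,\frac{n!}{\prod_sn_s!}\,e^{-nR(\mathbf p)}\ \le\ N\ \le\ C_\eta\,\frac{n!}{\prod_sn_s!}\,e^{-nR(\mathbf p)} .$$

The proof is in the Appendix. As an example, the theorem counts the permutations of $n$ elements that satisfy the asymmetric two-neighbor $k$-constraint of [6]. The count is correct up to an absolute constant factor for every $k\ge n/2$.

The hypothesis on low letters cannot be omitted. Take $\mathcal F=\{101\}$ and binary words with a single $0$, so that $N=2$. Here (8) gives $m=\Theta(n^{-1/2})$, and (7) gives $nR=\frac12\ln n+O(1)$. The estimate would therefore be of order $\sqrt n$.

## IV. Discussion

In [1], the problem is made small by merging the symbols into three classes. A general two-class set permits no such merging. The reduction to one variable comes instead from the inequality $2\mu(1-\mu)+\mu^2<1$ in Lemma 2, which keeps the tree series convergent for every $\mathbf p$. For layered sets, it comes from solving (1) and (2) one layer at a time.

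Proposition 1 applies to all valley sets, but we have solved its equations only for these two families. In particular, the sets $\{uvw:\min(u,w)-v\ge\Delta\}$ with $1<\Delta<q/2$ are not covered. Theorem 5 is proved only for two-class sets, and we have not identified the bounded factor in it.

## Appendix: Proof of Theorem 5

We give each occurrence of a forbidden word the weight $1-\tau$, and let $\tau$ run from $0$ to $1$. The aim is to show that certain ratios of weighted counts agree with the numbers $y_a$ up to $O(1/n)$. Estimating a count through a contracting recursion for ratios is the correlation decay method (see, e.g., [13]). The initial bounds come from a switching argument.

Replace each symbol $s$ by $n_s$ distinct copies. This changes neither the fraction of admissible arrangements nor the coefficients $m_k$. So we assume that $|\Sigma|=n$ and $p_s=1/n$. We may take $\eta\le1/2$, so that $\lambda\ge\eta$. Since $1\le N\le n!$ and $0\le R\le\ln n$, we may also take $n$ large in terms of $\eta$. **All implied constants depend only on $\eta$.**

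Fix $\tau\in(0,1)$, and take $z$ from Lemma 2. Write $\tilde m=M(z)$ and $\tilde y_a=y_a(z)$. By that lemma, these numbers are $O(1)$.

### A. Blocks and Exact Identities

A *low block* carries one port of $\mathcal V_2$. A *high block* may carry a port of $\mathcal V_3$ on its left side and a port of $\mathcal V_1$ on its right side. A high block without ports is a *blank*. A *collection* $A$ is a finite set of distinguishable blocks in which no port is carried twice.

In a cyclic order of $A$, a *violation* is a triple of consecutive blocks, high, low and high, whose facing ports and middle port form a member of $\mathcal F$. Define

$$Z(A)=\sum_{\text{cyclic orders of }A}(1-\tau)^{\text{number of violations}} .$$

Let $A_0$ consist of one blank and one block for each symbol, carrying all the ports of that symbol. Then $Z(A_0)$ is a polynomial in $\tau$, equal to $n!$ at $\tau=0$ and to $N$ at $\tau=1$. We use the following operations.

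* $A-a$ deletes the port $a$. A low block that loses its port becomes a blank. If $a$ is absent, nothing changes. We write $A-f$ for the deletion of all three ports of $f$.
* $A^+$ adds a blank, and $A^-$ removes one.
* A word $f\in\mathcal F$ is *available* if its ports lie on three distinct blocks. Then $A/f$ fuses these into one high block, which keeps their two outer sides. For unavailable $f$, we put $Z(A/f)=0$.

A port takes part in at most one violation of a given order. Likewise, a gap between adjacent blocks lies in at most one violation, and each violation contains two gaps. Hence

$$Z(A-a)=Z(A)+\tau\sum_{f\ni a}Z(A/f),\qquad Z(A^+)=|A|\,Z(A)+2\tau\sum_fZ(A/f). \tag{11}$$

Define

$$y_a(A)=\frac{Z(A-a)}{Z(A)},\qquad T(A)=\frac{Z(A^+)}{Z(A)},\qquad m(A)=\frac\tau n\sum_f\frac{Z(A/f)}{Z(A)} .$$

With $\rho_1=\rho_3=\rho$ and $\rho_2=\sigma$, the identities (11) give

$$\frac1n\sum_{a\in\mathcal V_i}y_a(A)=\rho_i+m(A),\qquad T(A)=|A|+2n\,m(A). \tag{12}$$

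The *depth* of $A$ is $|A\triangle A_0|$, where a block with altered ports counts as a new block. Deleting a port, adding or removing a blank, or fusing three blocks changes the depth by at most $4$.

The statements of Subsections B and C hold for collections of depth at most $D\sqrt n$, for any fixed $D$ and large $n$. A proof may invoke earlier statements with a larger $D$. Only an absolute value of $D$ is needed in the end.

### B. Initial Bounds

**Lemma 6.** *We have $1\le y_a(A)\le3/2+O(1/n)$ for high ports, $1\le y_a(A)=O(1)$ for low ports, and $T(A)=\Theta(n)$. If $A'$ replaces three blocks of $A$ by one high block that carries only ports taken from them, then $Z(A')=\Theta(n^{-2})Z(A)$.*

*Proof.* Let $\ell\ge\eta n/2$ be the number of low blocks. The sum $W=\sum_{f\ni a}Z(A/f)$ is the total weight of the orders with a violation at $a$, when the factor of that violation is omitted. Let $v$ be the low block of that violation. Consider two kinds of switch:

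1. Move $v$ to just after another low block.
2. Take a low block whose two preceding blocks are low, and move it to just after $v$.

After either switch, every low block has its old neighbors or has a low neighbor. So no violation is created, and the one at $a$ disappears.

Suppose that $a$ is low. Each order admits $\ell-1$ switches of the first kind, and each outcome arises at most $|A|$ times. Thus $W\le|A|Z(A)/(\ell-1)$.

Suppose that $a$ is the right port of a block $B$; left ports are symmetric. Let $\nu$ be the number of low blocks with a low predecessor. There are $\ell-\nu$ maximal runs of low blocks, one of which is $v$ alone. So there are at least $2\nu-\ell+1$ switches of the second kind, and at least $\max(\ell-1,2\nu)$ switches in all. Send $1/(\nu+1)$ times the weight of the order along each switch. Each order then sends at least $2(\ell-1)/(\ell+1)$ times its weight.

In an outcome of the first kind, $B$ is followed by a high block. The source is determined by the moved block, which is one of the $\nu+1$ low blocks with a low predecessor. In an outcome of the second kind, $B$ is followed by two low blocks. The source is determined by the old predecessor of the moved block, for which there are at most $\nu$ choices. In each case the outcome determines $\nu$, so no order receives more than its own weight. Hence $W\le(1/2+O(1/n))Z(A)$.

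The bounds on $y_a$ and $T$ now follow from (11) and (12). For the last claim, delete from $A$ all the ports of the three blocks. The same collection results from deleting the ports of the new block of $A'$ and adding two blanks. ∎

**Lemma 7.** *If $A'$ is obtained from $A$ by moving a high port to the corresponding vacant side of another high block, then $Z(A')=(1+O(1/n))Z(A)$.*

*Proof.* Let the port be $a$, and let the two blocks be $B$ and $B'$. Since $A-a=A'-a$, we have $Z(A')=\Theta(Z(A))$ and

$$Z(A')-Z(A)=\tau\sum_{f\ni a}\big(Z(A/f)-Z(A'/f)\big).$$

There are $O(n)$ words $f$ whose other high port lies on $B$ or $B'$. Together they contribute $O(1/n)Z(A)$. For any other available $f$, the collections $A/f$ and $A'/f$ either coincide or are again related by moving one port.

Let $d_j$ be the largest value of $|Z(A')/Z(A)-1|$ with $A$ of depth at most $j$. Since $\tau\sum_{f\ni a}Z(A/f)\le0.6\,Z(A)$, we get $d_j\le0.6\,d_{j+4}+O(1/n)$. Iterate this $\lfloor\sqrt n\rfloor$ times, and use $d_j=O(1)$ at the last step. ∎

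For an available $f$, the collections $(A/f)^{++}$ and $A-f$ differ by moving at most one port. If $A$ has two blanks, the same is true of $A/f$ and $A^{--}-f$.

### C. An Approximate Recursion

Let $A$ have depth at most $j$ and at least two blanks, and suppose that it carries the port $a$. Put $\delta=(j+1)/n$ and $U=A-a$. Let $b$ and $c$ range over the two classes $\mathcal V_i$ and $\mathcal V_{i'}$ that do not contain $a$. Define

$$Q_{bc}=\frac{Z(U^{--}-b-c)}{Z(U)}=\frac{y_b(U^-)}{T(U^-)}\cdot\frac{y_c(U^{--}-b)}{T(U^{--}-b)}=\frac{y_b(U^{--})\,y_c(U^{--}-b)}{T(U^{--})\,T(U^-)}. \tag{13}$$

Each $Q_{bc}$ is $\Theta(n^{-2})$, and only $O(\delta n^2)$ words $f\ni a$ are unavailable. By (11) and Lemma 7,

$$1-\frac1{y_a(A)}=\phi\sum_{b,c}Q_{bc}+O(\delta),$$

where $\phi$ is the mean of $\tau\cdot1[\{a,b,c\}\in\mathcal F]$ under the weights $Q_{bc}$.

Let $\mu_i(m)=(\rho_i+m)/(1+2m)$, so that $\mu_1=\mu_3=1-\mu_2$. Sum the first factorization in (13) over $c$ and then over $b$, using (12) and the intermediate value theorem. This gives

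$$1-\frac1{y_a(A)}=\mu_i(m')\,\mu_{i'}(m'')\,\phi+O(\delta). \tag{14}$$

Here $m'=m(U^-)$, and $m''$ lies between the least and the greatest of the numbers $m(U^{--}-b)$. Equation (4) is the exact counterpart

$$1-\frac1{\tilde y_a}=\mu_i(\tilde m)\,\mu_{i'}(\tilde m)\,\tilde\phi, \tag{15}$$

where $\tilde\phi$ is the same mean under the weights $\tilde y_b\tilde y_c$.

For $0\le\theta\le1/2$, let $\mathcal J(\theta)=[0,\rho\theta/(1-\theta)]$. Put $\theta^*=0.27$ if $\sigma\ge1/5$, and $\theta^*=(1+3\sigma)/6$ otherwise.

**Lemma 8.** *There is an absolute constant $k^*$ such that $m(A)\in\mathcal J(\theta^*)$ whenever $A$ has at least $k^*$ blanks. Also, $\tilde m\in\mathcal J(\theta^*)$, and $\mu_1(m')\mu_2(m'')\le\theta^*$ for all $m',m''\in\mathcal J(\theta^*)$.*

*Proof.* Let $g(\theta)$ be the maximum of $\mu_1(m')\mu_2(m'')$ over $m',m''\in\mathcal J(\theta)$. Explicitly,

$$g(\theta)=\rho-\frac{\rho^2}{1+(2\rho-1)\theta}\quad(\rho\ge\tfrac12),\qquad g(\theta)=\frac{\rho\sigma}{1+(2\rho-1)\theta}\quad(\rho\le\tfrac12).$$

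This function is nondecreasing, and Lipschitz with an absolute constant. We claim that

$$g(\theta)\le\theta-0.002\qquad(\theta^*\le\theta\le1/3). \tag{16}$$

For $\sigma\ge1/5$, this follows from

$$g(1/3)=\frac{\max\{\rho(2-\rho),\,3\rho(1-\rho)\}}{2+2\rho}\le2-\sqrt3<0.268 .$$

For $\sigma<1/5$, write

$$\theta-g(\theta)=\frac{(1-2\sigma)\theta^2+\sigma(3-2\sigma)\theta-\sigma(1-\sigma)}{1+(1-2\sigma)\theta}.$$

The denominator is at most $4/3$. The numerator increases with $\theta$, and at $\theta^*$ it equals

$$\frac{1-14\sigma+75\sigma^2-54\sigma^3}{36}\ge\frac{1-14\sigma+64\sigma^2}{36}>0.006 .$$

This proves (16), and with it the last assertion of the lemma.

Suppose that $1-1/y_a\le\theta$ for all high ports in collections with at least $k$ blanks. By (12), these collections have $m\in\mathcal J(\theta)$. By (14), the bound $g(\theta)+o(1)$ then holds in collections with at least $k+2$ blanks. Lemma 6 starts this process with $k=0$ and $\theta=1/3+o(1)$. By (16), each round lowers the bound by at least $0.001$ until it is at most $\theta^*$. This proves the first assertion.

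Finally, let $\tilde\theta$ be the maximum of $1-1/\tilde y_a$ over the high ports, so that $\tilde m\in\mathcal J(\tilde\theta)$. Lemma 2 gives $\tilde\theta\le1/4$, and (15) gives $\tilde\theta\le g(\tilde\theta)$. By (16), $\tilde\theta<\theta^*$. ∎

### D. Contraction

Let $K=4/(1+4\lambda)$, which exceeds $1$. Put $K_a=K$ for low ports and $K_a=1$ for high ports. Define $E_j$ as the maximum of

$$K_a^{-1}\,\big|\ln\big(y_a(A)/\tilde y_a\big)\big|$$

over all $A$ of depth at most $j$ and all ports $a$ carried by $A$. By Lemmas 2 and 6, $E_j=O(1)$ for $j\le3\sqrt n$.

**Lemma 9.** *There is $\kappa<1$, depending only on $\eta$, with the following property. If $A$ has depth at most $j\le2\sqrt n$, has at least $k^*+2$ blanks, and carries $a$, then*

$$\big|\ln\big(y_a(A)/\tilde y_a\big)\big|\le\kappa K_aE_{j+16}+O((j+1)/n).$$

*Proof.* If $a$ lies in no forbidden word, then $y_a(A)=\tilde y_a=1$. Otherwise $0<\phi,\tilde\phi<1$. Write $E=E_{j+16}$ and $\operatorname{logit}x=\ln(x/(1-x))$. We compare the factors of (14) and (15).

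By (12), each of $m'$ and $m''$ can be moved by $O(\delta)$ towards $\tilde m$, to a value $m$ for which both

$$\ln\frac{\rho+m}{\rho+\tilde m}\qquad\text{and}\qquad\ln\frac{\sigma+m}{\sigma+\tilde m}$$

have absolute value at most $KE$. The shift accounts for the absent ports. The two logarithms have the same sign, so their difference also has absolute value at most $KE$. Hence the logits of $\mu_i(m')$ and $\mu_{i'}(m'')$ are now within $KE$ of their counterparts in (15). By Lemma 8, $m'$ and $m''$ remain in $\mathcal J(\theta^*)$.

In the numerator of the last expression in (13), replace the factor of each absent port by the corresponding $\tilde y$. The weights change by $O(\delta)$ in total. So $\phi$ changes by $O(\delta)/\sum Q_{bc}$, and (14) remains valid. Up to a common multiple, the weights now agree with $\tilde y_b\tilde y_c$ within a factor $\exp((K_b+K_c)E)$. Therefore

$$|\operatorname{logit}\phi-\operatorname{logit}\tilde\phi|\le2(K_b+K_c)E .$$

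Join the two triples of factors by a straight segment in logit coordinates, parametrized by $[0,1]$. Let $(\mu,\mu',\varphi)$ be a point of the segment, and put $P=\mu\mu'\varphi$. The derivative of $\ln(1-P)$ has absolute value at most

$$\frac{P\,\Gamma}{1-P}\,E,\qquad\text{where }\ \Gamma=(2-\mu-\mu')K+2(K_b+K_c)(1-\varphi).$$

In both cases below, $P$ is bounded away from $1$. It thus suffices to prove that $P\Gamma/(1-P)\le\kappa K_a$.

*Case 1: $a$ is low.* Here $\mu,\mu'\le1-\lambda$. Put $X=2-\mu-\mu'$, $Y=1-\varphi$ and $\Lambda=-\ln P$. Then $X\ge2\lambda$ and $\Lambda\ge X+Y$, so

$$\Gamma=K\big(X+(1+4\lambda)Y\big)\le K(X+Y+2XY)\le K(\Lambda+\Lambda^2/2).$$

Consequently,

$$\frac{P\,\Gamma}{1-P}\le K\,\frac{\Lambda+\Lambda^2/2}{e^\Lambda-1}.$$

The last fraction is bounded away from $1$ for $\Lambda\ge2\eta$.

*Case 2: $a$ is high.* One of $\mu,\mu'$ is a value of $\mu_1$ on $\mathcal J(\theta^*)$, and the other is a value of $\mu_2$ there. By Lemma 8, each of $\mu\mu'$, $\mu(1-\mu)$ and $\mu'(1-\mu')$ is at most $\theta^*$.

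It follows that $\mu\mu'(2-\mu-\mu')\le\theta^*$. This is clear if $\mu+\mu'\ge1$. Otherwise, write the left-hand side as $\mu'\cdot\mu(1-\mu)+\mu\cdot\mu'(1-\mu')$. Therefore

$$P\Gamma+P\le\theta^*(1+K)\,\varphi(3-2\varphi)\le\tfrac98\,\theta^*(1+K).$$

If $\sigma\ge1/5$, the right-hand side is at most $\frac98\cdot0.27\cdot\frac{29}9<0.98$. If $\sigma<1/5$, it equals

$$\frac3{16}\Big(5+\frac{\sigma(12\sigma-1)}{1+4\sigma}\Big)<0.98 .$$

Hence $P\Gamma/(1-P)\le0.98$. ∎

The next lemma removes the need for blanks.

**Lemma 10.** *For each fixed $j$, we have $E_j=O(1/n)$.*

*Proof.* Let $A$ have depth at most $j\le\sqrt n$ and carry $a$. Choose a low block $v$ that does not carry $a$, and classify the cyclic orders by the predecessor $B$ and the successor $B'$ of $v$. Let $A_{BB'}$ fuse these three blocks into one high block. It keeps the left side of $B$ if $B$ is high, and the right side of $B'$ if $B'$ is high; otherwise the respective side is vacant. A low neighbor of $v$ takes part in no violation, so

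$$Z(A)=\sum_{B,B'}\chi_{BB'}Z(A_{BB'}),$$

where $\chi_{BB'}=1-\tau$ if $BvB'$ is a violation, and $\chi_{BB'}=1$ otherwise.

Decompose $Z(A-a)$ in the same way. By Lemma 6, the pairs that involve the carrier of $a$ contribute a fraction $O(1/n)$ of each sum. Up to a factor $1+O(1/n)$, the ratio $y_a(A)$ is therefore a weighted mean of the ratios $y_a(A_{BB'})$ over the other pairs. Among these are $\Omega(n^2)$ pairs of low blocks. Each has weight $\Theta(n^{-2})$ and produces one additional blank.

Repeat this decomposition $k^*+2$ times. In the resulting mean, the collections with at least $k^*+2$ blanks have total weight at least some $\beta>0$ that depends only on $\eta$. Put $J=4(k^*+2)+16$, $E=K_aE_{j+J}$ and $\delta=(j+1)/n$. By Lemma 9,

$$\ln\frac{y_a(A)}{\tilde y_a}\le\ln\big(\beta e^{\kappa E}+(1-\beta)e^E\big)+O(\delta)\le E-\beta\big(1-e^{-(1-\kappa)E}\big)+O(\delta).$$

Concavity of the logarithm gives the lower bound $-(1-\beta+\beta\kappa)E-O(\delta)$. Since $E=O(1)$, there is $\kappa_1<1$, depending only on $\eta$, such that

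$$E_j\le\kappa_1E_{j+J}+O((j+1)/n)\qquad(j\le\sqrt n).$$

Iterating from a fixed $j$ gives $E_j=O(1/n)+O\big(\kappa_1^{\sqrt n/(2J)}\big)=O(1/n)$. ∎

### E. Completion of the Proof

Let $f$ be available in $A_0$. By Lemma 7,

$$Z(A_0/f)\,T(A_0/f)\,T\big((A_0/f)^+\big)=(1+O(1/n))\,Z(A_0-f).$$

By Lemma 10 and (12), both factors $T$ equal $n(1+2\tilde m)+O(1)$. Applying Lemma 10 to the three ports of $f$ in turn, and then (3), we obtain

$$\frac{Z(A_0/f)}{Z(A_0)}=(1+O(1/n))\,\frac{\prod_{a\in f}\tilde y_a}{n^2(1+2\tilde m)^2}=(1+O(1/n))\,\frac{n\,\omega_f(z)}{\tau}.$$

For every $f$ we have $n\omega_f/\tau=O(n^{-2})$. The unavailable words have the form $uvu$, so there are at most $n^2$ of them. Hence, uniformly in $\tau$,

$$-\frac{d}{d\tau}\ln Z(A_0)=\sum_f\frac{Z(A_0/f)}{Z(A_0)}=\frac{n\tilde m}{\tau}+O(1). \tag{17}$$

Let $R_\tau$ be the value of $t-1-\ln t+\Psi(\tau/t^2)$ at $t=1+2\tilde m$. By Lemma 2, this $t$ is a smooth function of $\tau$. The partial derivative with respect to $t$ vanishes there, so $dR_\tau/d\tau=\tilde m/\tau$. Moreover, $R_\tau\to0$ as $\tau\to0$, and $R_\tau\to R(\mathbf p)$ as $\tau\to1$. Integrating (17) over $(0,1)$ gives

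$$\ln N=\ln n!-nR(\mathbf p)+O(1),$$

which proves the theorem. ∎

## References

[1] N. Kashyap, R. M. Roth, and P. H. Siegel, "The capacity of count-constrained ICI-free systems," in *Proc. IEEE Int. Symp. Inf. Theory*, 2019; arXiv:1901.03261.

[2] M. Qin, E. Yaakobi, and P. H. Siegel, "Constrained codes that mitigate inter-cell interference in read/write cycles for flash memories," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 5, 2014.

[3] Y. M. Chee, J. Chrisnata, H. M. Kiah, S. Ling, T. T. Nguyen, and V. K. Vu, "Capacity-achieving codes that mitigate intercell interference and charge leakage in flash memories," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, pp. 3702–3712, 2019.

[4] B. H. Marcus and R. M. Roth, "Improved Gilbert–Varshamov bound for constrained systems," *IEEE Trans. Inf. Theory*, vol. 38, no. 4, 1992.

[5] A. Hareedy, S. Zheng, P. Siegel, and R. Calderbank, "Efficient constrained codes that enable page separation in modern flash memories," arXiv:2302.01920.

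[6] S. Buzaglo and E. Yaakobi, "Constrained codes for rank modulation," arXiv:1401.4484.

[7] M. Kovačević and D. Vukobratović, "Asymptotic behavior and typicality properties of runlength-limited sequences," arXiv:2105.04617.

[8] A. Lenz, S. Melczer, C. Rashtchian, and P. H. Siegel, "Multivariate analytic combinatorics for cost constrained channels," arXiv:2111.06105.

[9] P. McCullagh, "An asymptotic approximation for the permanent of a doubly stochastic matrix," arXiv:1205.5723.

[10] F. Joos and X. Xie, "Counting tight Hamilton cycles in Dirac hypergraphs," arXiv:2604.14978.

[11] I. P. Goulden and D. M. Jackson, "An inversion theorem for cluster decompositions of sequences with distinguished subsequences," *J. London Math. Soc. (2)*, vol. 20, 1979.

[12] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

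[13] D. Gamarnik and D. Katz, "A deterministic approximation algorithm for computing the permanent of a 0,1 matrix," *J. Comput. Syst. Sci.*, vol. 76, pp. 879–883, 2010.
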